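\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Ji}{J_{\star\star}^{-1}}

\title{\bf Solvability regions of quadratic equations by linear algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The steady states of power and gas networks solve quadratic equations whose
coefficients depend affinely on parameters. Dvijotham, Nguyen and Turitsyn found
explicit convex sets of parameters for which such a system has a solution within
a prescribed distance, in any norm, of a nominal one. Their proof appeals to
Brouwer's fixed-point theorem. We give a complete proof of about one page that
uses no fixed-point theorem, triangulation, integral or approximation theorem.
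After odd powers and a polynomial penalty are added to the equations, they have
a real solution because real matrices of odd size have real eigenvalues. A single
limit then removes the added terms. We also show that Brouwer's theorem can be
recovered from the certificate, so citing it leaves out the main difficulty. One
degenerate case of the original statement is false, and we correct it.
\end{abstract}

\section{Introduction}
This paper concerns a square system $f(x,u)=0$ of degree two in the state $x$
and degree one in the parameter $u$. One solution $(x^\star,u^\star)$ is known,
and one wants to know for which other $u$ a solution exists near $x^\star$.
Dvijotham, Nguyen and Turitsyn \cite[Theorem~2]{DNT} gave an explicit sufficient
condition, or \emph{certificate}, valid in every norm. Our aim is a short proof
of their theorem from first principles.

The question comes from infrastructure networks. In a power grid $x$ lists the
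voltages and $u$ the injections and admittances. The certificate tells an
operator that an acceptable steady state survives a change in $u$, without the
equations having to be solved again.

Earlier existence proofs in this area mostly follow one of two routes.
Contraction arguments have been applied to abstract quadratic equations
\cite{Arg} and to power flow \cite{BZ,WBLBP}. They are elementary, but they also
prove uniqueness, which can fail under the certificate (section~\ref{sec:num}).
The other route, taken in \cite{DNT} and in \cite{NDYT,CS,KN}, is to find an
invariant convex set and cite Brouwer's theorem. This reaches the full result,
but the step that produces the solution lies inside the citation.

Brouwer's theorem has combinatorial \cite{KKM} and analytic \cite{Mil,Rog,Kry}
proofs. Closest to ours is the algebraic route, which deduces the Borsuk--Ulam
theorem from the existence of real zeros of forms of odd degree
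\cite{Beh,Kne,AP,Sjo}. That route treats general systems of forms. We arrange to
meet only one very special kind of system, for which a few lines of linear
algebra are enough.

The paper contributes the following.
\begin{itemize}
\item[(1)] A self-contained proof of the certificate, for every norm and with
the original constants and non-strict inequalities.
\item[(2)] A correction of the original statement in one degenerate case, in
which the equations are linear.
\item[(3)] A derivation of Brouwer's theorem from the certificate, which
explains why a fair comparison of proofs must count the proof of that theorem.
\end{itemize}

Section~\ref{sec:back} fixes notation and states our tool.
Section~\ref{sec:main} states the theorem and compares the proofs.
Section~\ref{sec:num} gives an example and section~\ref{sec:conc} concludes.
The whole proof of the theorem is in appendix sections \ref{app:odd} and
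\ref{app:main}.

\section{Background and mathematical formulation}\label{sec:back}
Throughout, $\norm{\cdot}$ is any norm on $\R^n$, $\norm{y}_\infty=\max_i|y_i|$,
and $\mathrm{Int}(S)$ is the interior of $S$. The system is
\begin{equation}\label{eq:quad}
f(x,u)=Q(x,x,u)+L(x,u)+K(u)=0,\qquad x\in\R^n,\quad u\in\R^k .
\end{equation}
The maps $Q,L,K$ take values in $\R^n$ and are affine in $u$. Moreover $Q$ is
bilinear in its first two arguments and $L$ is linear in its first. Complex
systems in $x$ and $\overline{x}$, such as the AC power flow equations, are
included by identifying $\mathbb{C}^n$ with $\R^{2n}$.

Fix a nominal solution $(x^\star,u^\star)$ of \eqref{eq:quad}. Let $J_\star(u)$
be the Jacobian of $f$ in $x$ at $(x^\star,u)$, and assume that
$J_{\star\star}=J_\star(u^\star)$ is invertible. Following \cite{DNT}, where $e$
and $g$ are written as functions of $u-u^\star$, put
\begin{gather*}
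e(u)=\norm{\Ji f(x^\star,u)},\qquad
g(u)=\max_{\norm{y}\le1}\norm{\Ji J_\star(u)y-y},\\
h(u)=\max_{\norm{y}\le1}\norm{\Ji Q(y,y,u)} .
\end{gather*}
The point $x^\star+y$ solves \eqref{eq:quad} exactly when $y$ is a fixed point of
\[
T_u(y)=y-\Ji f(x^\star+y,u).
\]
Since $f(x^\star+y,u)=f(x^\star,u)+J_\star(u)y+Q(y,y,u)$, the triangle
inequality gives, as in \cite{DNT},
\begin{equation}\label{eq:bound}
\norm{T_u(y)}\le e(u)+g(u)\norm{y}+h(u)\norm{y}^2 .
\end{equation}

Apart from basic linear algebra and limits, we rely on three standard facts:
\begin{itemize}
\item a real polynomial of odd degree in one variable has a real root;
\item a bounded sequence in $\R^n$ has a convergent subsequence;
\item there are linear forms $\ell_1,\ell_2,\dots$ with
$\norm{y}=\sup_j|\ell_j(y)|$ for all $y$ (any dense sequence in the dual unit
ball will do).
\end{itemize}
The first fact yields the tool that takes the place of Brouwer's theorem.

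\begin{lemma}[Odd powers]\label{lem:odd}
Let $N$ be an odd positive integer and let $q_1,\dots,q_n\in\R[y_1,\dots,y_n]$
have total degree less than $N$. Then the system $y_i^N=q_i(y)$, $1\le i\le n$,
has a solution in $\R^n$.
\end{lemma}
\begin{proof}
This is proved in appendix section~\ref{app:odd}.
\end{proof}

\section{Inner approximations of the solvability region}\label{sec:main}
The idea is clearest for the norm $\norm{\cdot}_\infty$ and radius $1$, where
the certificate reads $e+g+h\le1$. Write $T=T_u$. For each odd $N\ge3$,
lemma~\ref{lem:odd} provides a real solution of
\[
y_i^N+y_i=T_i(y),\qquad 1\le i\le n .
\]
Let $s=\norm{y}_\infty$. At a coordinate of largest modulus, \eqref{eq:bound}
gives $s^N+s\le\max(1,s^2)$. This excludes $s>1$, so $s^N\le1-s$. If
$s^N\ge\epsilon>0$, it follows that $\epsilon\le(1-\epsilon)^N$, which is false
for large $N$. Hence the residual $\norm{T(y)-y}_\infty=s^N$ tends to $0$, and
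any limit point of these solutions is a fixed point in the unit ball.

For a general norm we add one more term, and solve
\begin{equation}\label{eq:pen}
y_i^{2m+3}+\bigl(1+p_m(y)\bigr)y_i=T_i(y)\quad(1\le i\le n),
\qquad p_m(y)=\sum_{j=1}^m\ell_j(y)^{2m}.
\end{equation}
The odd power makes the system solvable. The penalty $p_m$ tends to $0$ inside
the unit ball and to $\infty$ outside it, which locates the solution. Letting
$m\to\infty$ gives the next lemma.

\begin{lemma}\label{lem:ball}
Let $T:\R^n\to\R^n$ be a polynomial map of degree at most two such that
$\norm{T(y)}\le1$ whenever $\norm{y}=1$. Then $T(z)=z$ for some $z$ with
$\norm{z}\le1$.
\end{lemma}
\begin{proof}
This is proved in appendix section~\ref{app:main}.
\end{proof}

Combining the lemma with \eqref{eq:bound} and varying the radius, we obtain the
main theorem.

\begin{theorem}[{\cite[Theorem~2]{DNT}}, with the degenerate case corrected]
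\label{thm:main}
For $r>0$ and $0<\delta\le1$ let
\begin{gather*}
\U^i_r(\delta)=\Bigl\{u: r\delta\,h(u)+g(u)+\frac{e(u)}{r\delta}\le1\Bigr\},
\qquad \U^i_r=\bigcup_{0<\delta\le1}\U^i_r(\delta),\\
\U^i_0=\{u:e(u)=0,\ g(u)\le1\},\qquad
\U^i_\infty=\bigl\{u:2\sqrt{h(u)e(u)}+g(u)\le1\bigr\},
\end{gather*}
and let $E=\{u:h(u)=0,\ g(u)=1,\ e(u)>0\}$.
\begin{itemize}
\item[(a)] For $r>0$ and $u\in\U^i_r$, the system \eqref{eq:quad} has a solution
with $\norm{x-x^\star}\le r$.
\item[(b)] For $r>0$, every $\U^i_r(\delta)$ is convex, and
$u^\star\in\mathrm{Int}(\U^i_r)$.
\item[(c)] We have $\bigcup_{0\le r<\infty}\U^i_r=\U^i_\infty\setminus E$, and
\eqref{eq:quad} has a solution for every $u$ in this set.
\end{itemize}
\end{theorem}
\begin{proof}
This is proved in appendix section~\ref{app:main}.
\end{proof}

Two sets in the statement need comment.

(1) The union in \cite{DNT} includes $r=0$, where the defining inequality has no
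meaning. Our $\U^i_0$ reads it with $0/0=0$ and $e/0=\infty$ for $e>0$. Omitting
$r=0$ would remove from the union only the points with $e=0$, $g=1$, $h>0$, at
which $x^\star$ is itself a solution.

(2) In \cite{DNT}, part (c) is stated without removing $E$, and in that form it
is false. Take $f(x,u)=u_1x^2+u_2x+u_3$ with $x^\star=0$ and $u^\star=(0,1,0)$.
At $u=(0,0,1)$ we have $h=0$ and $g=e=1$, so $u\in\U^i_\infty$, but the equation
is $1=0$. The correction affects no parameter at which the quadratic part of $f$
is nonzero.

\subsection{Strength of the certificate}
Since $T_u$ is only quadratic and satisfies the restrictive bound
\eqref{eq:bound}, one might expect the theorem to be much weaker than Brouwer's.
It is not.

\begin{proposition}\label{prop:conv}
Brouwer's theorem for the cube $[-1,1]^d$ follows from
theorem~\ref{thm:main}(a) by substitutions, limits and Weierstrass
approximation.
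\end{proposition}
\begin{proof}
This is proved in appendix section~\ref{app:conv}.
\end{proof}

The proposition plays no part in the proof of theorem~\ref{thm:main}. It shows
that any complete proof of that theorem must do work comparable to proving
Brouwer's.

\subsection{Relationship to previous proofs}
If Brouwer's theorem is taken for granted, the argument of \cite{DNT} takes
fewer lines than ours, since existence is then immediate from \eqref{eq:bound}.
In view of proposition~\ref{prop:conv}, we compare proofs with that step written
out. The standard elementary ways to write it out are as follows.
\begin{itemize}
\item The combinatorial proof \cite{KKM} constructs arbitrarily fine
triangulations, proves Sperner's lemma by induction on the dimension, passes to
a limit, and transfers the result from a simplex to the given ball.
\item The analytic proofs \cite{Mil,Rog,Kry} use the inverse function theorem
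and change of variables in a multiple integral. They build a retraction or a
tangent field, and transfer the result from smooth maps of the Euclidean ball to
the given ball.
\item The algebraic route, surveyed in \cite{Sjo}, first shows that $n$ real
forms of odd degree in $n+1$ variables have a nontrivial common real zero
\cite{Beh}. This takes B\'ezout's theorem or comparable commutative algebra. It
then passes by approximation to the Borsuk--Ulam theorem \cite{Kne,AP}, and from
there to Brouwer's.
\end{itemize}
Our proof consists of a basis of a polynomial ring, a rank--nullity argument and
one limit. It works directly in the given norm.

Neither lemma is new as a statement. Lemma~\ref{lem:odd} is, after
homogenization, a special case of the theorem of \cite{Beh}. Its dimension count
is the familiar one for polynomials with coprime leading monomials. Reading
solutions from multiplication operators is the standard eigenvalue method
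\cite[Chapter~2]{CLO}, and the kernel-and-image argument is taken from Derksen
\cite{Der}. Lemma~\ref{lem:ball} is a special case of Rothe's variant of
Brouwer's theorem. Penalization is a classical device, and excluding
$T(z)=\lambda z$ with $\lambda>1$ on the sphere is the usual Leray--Schauder
boundary argument. The step we have not seen elsewhere is the system
\eqref{eq:pen}, which makes the easy lemma~\ref{lem:odd} sufficient.

\section{A numerical example}\label{sec:num}
We show that a contraction argument on the certified ball cannot prove the
theorem. Give $\R^2$ the norm $|s|+|t|$, and for $c>0$ let
$G_c(s,t)=\bigl(\tfrac38(s^2-t^2),\,cst\bigr)$. If $|s|+|t|=1$ and
$w=\bigl||s|-|t|\bigr|$, then
\begin{equation}\label{eq:gadget}
\norm{G_c(s,t)}=\frac38w+\frac c4(1-w^2)\le\frac c4+\frac{9}{64c}.
\end{equation}
Take $f(x,u)=x-G_{8/5}(x)-u$ with $x^\star=u^\star=0$. At $u=(\frac12,0)$ we
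have $e=\frac12$, $g=0$ and $0<h<0.49$. So the certified radii, namely the
$\rho$ with $e+h\rho^2\le\rho$, form an interval $[\rho_-,\rho_+]$ with
$\rho_-<1<\rho_+$. The system has the three solutions
\[
\bigl(\tfrac23,\,0\bigr),\qquad \Bigl(\tfrac58,\,\pm\sqrt{\tfrac{11}{192}}\Bigr).
\]
Each has norm $\sigma<1$, and $\sigma\le e+h\sigma^2$ by \eqref{eq:bound}, so
$\sigma\le\rho_-$. Thus every certified ball contains three fixed points of
$T_u$, and $T_u$ is not a contraction on it in any metric.

\section{Conclusions}\label{sec:conc}
The certificate of Dvijotham, Nguyen and Turitsyn follows, in every norm, from
the existence of real eigenvalues in odd dimension and one passage to the limit.
The argument is an existence proof only. The matrices behind \eqref{eq:pen} have
size $(2m+3)^n$, and we make no claim that they give a practical way to compute
the solution.

\begin{thebibliography}{WBLBP16}

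\bibitem[AP82]{AP} J.~K. Arason and A.~Pfister.
Quadratische Formen \"uber affinen Algebren und ein algebraischer Beweis des
Satzes von Borsuk--Ulam. \emph{J. Reine Angew. Math.}, 331:181--184, 1982.

\bibitem[Arg85]{Arg} I.~K. Argyros.
Quadratic equations and applications to Chandrasekhar's and related equations.
\emph{Bull. Austral. Math. Soc.}, 32:275--292, 1985.

\bibitem[Beh40]{Beh} F.~Behrend.
\"Uber Systeme reeller algebraischer Gleichungen.
\emph{Compositio Math.}, 7:1--19, 1940.

\bibitem[BZ16]{BZ} S.~Bolognani and S.~Zampieri.
On the existence and linear approximation of the power flow solution in power
distribution networks. \emph{IEEE Trans. Power Systems}, 31(1):163--172, 2016.

\bibitem[CLO05]{CLO} D.~Cox, J.~Little, and D.~O'Shea.
\emph{Using Algebraic Geometry}. Springer, second edition, 2005.

\bibitem[CS19]{CS} B.~Cui and X.~A. Sun.
Solvability of power flow equations through existence and uniqueness of complex
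fixed point. arXiv:1904.08855, 2019.

\bibitem[Der03]{Der} H.~Derksen.
The fundamental theorem of algebra and linear algebra.
\emph{Amer. Math. Monthly}, 110:620--623, 2003.

\bibitem[DNT17]{DNT} K.~Dvijotham, H.~Nguyen, and K.~Turitsyn.
Solvability regions of affinely parameterized quadratic equations.
arXiv:1703.08881, 2017.

\bibitem[KKM29]{KKM} B.~Knaster, C.~Kuratowski, and S.~Mazurkiewicz.
Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe.
\emph{Fund. Math.}, 14:132--137, 1929.

\bibitem[KN26]{KN} T.~S. Khan and H.~Nazaripouya.
Power flow solvability with volt-var controlled inverter-based resources.
arXiv:2604.17205, 2026.

\bibitem[Kne82]{Kne} M.~Knebusch.
An algebraic proof of the Borsuk--Ulam theorem for polynomial mappings.
\emph{Proc. Amer. Math. Soc.}, 84:29--32, 1982.

\bibitem[Kry25]{Kry} N.~V. Krylov.
On a new proof of the key step in the proof of Brouwer's fixed point theorem.
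arXiv:2502.11311, 2025.

\bibitem[Mil78]{Mil} J.~Milnor.
Analytic proofs of the ``hairy ball theorem'' and the Brouwer fixed point
theorem. \emph{Amer. Math. Monthly}, 85:521--524, 1978.

\bibitem[NDYT17]{NDYT} H.~D. Nguyen, K.~Dvijotham, S.~Yu, and K.~Turitsyn.
A framework for robust steady-state voltage stability of distribution systems.
arXiv:1705.05774, 2017.

\bibitem[Rog80]{Rog} C.~A. Rogers.
A less strange version of Milnor's proof of Brouwer's fixed-point theorem.
\emph{Amer. Math. Monthly}, 87:525--527, 1980.

\bibitem[Sjo17]{Sjo} J.~A. Sjogren.
Homogeneous systems and Euclidean topology. arXiv:1708.00985, 2017.

\bibitem[WBLBP16]{WBLBP} C.~Wang, A.~Bernstein, J.-Y. Le~Boudec, and M.~Paolone.
Explicit conditions on existence and uniqueness of load-flow solutions in
distribution networks. arXiv:1602.08372, 2016.

\end{thebibliography}

\section{Appendix}

\subsection{Proof of lemma \ref{lem:odd}}\label{app:odd}
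\begin{proof}
Put $F_i=y_i^N-q_i$ and let $I$ be the ideal of $\R[y]$ that these polynomials
generate. Every exponent vector is uniquely $\alpha+N\beta$ with
$0\le\alpha_i<N$ and $\beta_i\ge0$, and in multi-index notation
\[
y^\alpha F^\beta=y^{\alpha+N\beta}+\text{terms of lower total degree}.
\]
So the products $y^\alpha F^\beta$ form a basis of $\R[y]$. Multiplication by
$F_i$ raises $\beta_i$ by one, so those with $\beta\ne0$ span $I$. Hence
$A=\R[y]/I$ has dimension $N^n$, which is odd.

Among the ideals of $A$ of odd dimension, choose one, $V$, of least dimension.
Multiplication by $y_i$ on $V$ has a characteristic polynomial of odd degree,
and so has a real eigenvalue $\xi_i$. The kernel and the image of $y_i-\xi_i$ on
$V$ are ideals whose dimensions add up to $\dim V$. The image is smaller than
$V$, so its dimension is even. The kernel therefore has odd dimension, and
equals $V$. Thus each $y_i$ acts on $V$ as the scalar $\xi_i$. For
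$0\ne v\in V$ we get $0=F_i\,v=F_i(\xi)\,v$, so $F_i(\xi)=0$ for all $i$.
\end{proof}

\subsection{Proof of lemma \ref{lem:ball} and theorem \ref{thm:main}}
\label{app:main}
\begin{proof}[Proof of lemma \ref{lem:ball}]
Rescale the coordinates so that $\norm{y}_\infty\le\frac12\norm{y}$ for all $y$.
For each $m\ge1$, lemma~\ref{lem:odd} with $N=2m+3$ gives a real solution
$y^{(m)}$ of \eqref{eq:pen}. Put $s_m=\norm{y^{(m)}}_\infty$ and
$\lambda_m=p_m(y^{(m)})\ge0$. Both terms on the left of \eqref{eq:pen} have the
sign of $y_i$. A coordinate of largest modulus therefore gives
\[
s_m^{2m+3}+(1+\lambda_m)s_m\le C(1+s_m^2),
\]
where $C$ depends only on $T$. So $s_m\le\max(1,2C)$, and $\lambda_ms_m$ is
bounded as well. Pass to a subsequence along which $y^{(m)}\to z$.

If $\norm{z}>1$, then $|\ell_j(z)|>1$ for some $j$. Hence $\lambda_m\to\infty$
while $s_m\to\norm{z}_\infty>0$, which is impossible. So $\norm{z}\le1$ and
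$\norm{z}_\infty\le\frac12$. The first term of \eqref{eq:pen} then tends to $0$,
and
\begin{equation}\label{eq:lim}
(1+\lambda_m)\,y^{(m)}\to T(z).
\end{equation}
If $\norm{z}<1$, then $\lambda_m\le m\norm{y^{(m)}}^{2m}\to0$. If $\norm{z}=1$,
taking norms in \eqref{eq:lim} gives $1+\lambda_m\to\norm{T(z)}\le1$, so again
$\lambda_m\to0$. In both cases \eqref{eq:lim} says that $z=T(z)$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
For $\rho>0$ write $\varphi_\rho=\rho h+g+e/\rho$, so that
$\U^i_r(\delta)=\{u:\varphi_{r\delta}(u)\le1\}$.

(a) Suppose $\varphi_\rho(u)\le1$ with $0<\rho\le r$. By \eqref{eq:bound},
$\norm{T_u(y)}\le\rho$ whenever $\norm{y}=\rho$. Lemma~\ref{lem:ball}, applied
with the norm $\norm{\cdot}/\rho$, gives a fixed point $z$ of $T_u$ with
$\norm{z}\le\rho$. Then $x^\star+z$ is the required solution.

(b) Each of $e,g,h$ is a finite-valued supremum of norms of affine functions of
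$u$. So $\varphi_\rho$ is convex and continuous on $\R^k$, and $\U^i_r(\delta)$
is convex. For small $\delta$ we have
$\varphi_{r\delta}(u^\star)=r\delta\,h(u^\star)<1$, so $\U^i_r(\delta)$ contains
a neighborhood of $u^\star$.

(c) Clearly $\U^i_0\subseteq\U^i_\infty\setminus E$. If $\varphi_\rho(u)\le1$,
then $u\in\U^i_\infty$ because $2\sqrt{he}\le\rho h+e/\rho$, and $u\notin E$
because $e>0$ forces $g<1$.

Conversely, let $u\in\U^i_\infty\setminus E$. If $e=0$, then $u\in\U^i_0$ and
$x^\star$ is a solution. If $e>0$, then $g<1$, since $g=1$ would force $h=0$ and
$u\in E$. Take $\rho=2e/(1-g)$. From $4he\le(1-g)^2$ we get
\[
\varphi_\rho(u)=\frac{2he}{1-g}+g+\frac{1-g}{2}\le1 .
\]
Thus $u\in\U^i_\rho$, and (a) gives a solution.
\end{proof}

\subsection{Proof of proposition \ref{prop:conv}}\label{app:conv}
\begin{proof}
We assume theorem~\ref{thm:main}(a) and use neither lemma.

\emph{Step 1: the system $z_i^3=q_i(z)$, $1\le i\le d$, has a real solution if
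all $\deg q_i\le2$.} On $\R^{2d}$ with the norm $\max_i(|s_i|+|t_i|)$, consider
\[
s_i=\tfrac12+\tfrac38(s_i^2-t_i^2),\qquad
t_i=\tfrac32s_it_i+\tfrac98\epsilon^3q_i(t/\epsilon).
\]
The last term is a polynomial in $t$ with coefficients $O(\epsilon)$. Treat these
coefficients and the constant $\frac12$ as parameters with nominal value $0$, so
that $x^\star=0$ and $J_{\star\star}$ is the identity. By \eqref{eq:gadget} with
$c=\frac32$, we have $e+g+h\le\frac12+\frac{15}{32}+O(\epsilon)$. For small
$\epsilon>0$ there is therefore a solution in the unit ball. The equations can
be rewritten as
\[
t_i^2=(2-s_i)(\tfrac23-s_i),\qquad
(\tfrac23-s_i)\,t_i=\tfrac34\epsilon^3q_i(t/\epsilon).
\]
So $z=t/\epsilon$ satisfies $z_i^3=\frac34(2-s_i)q_i(z)$. Since $|s_i|\le1$, the
vector $z$ stays bounded as $\epsilon\to0$. Hence $t\to0$ and $s_i\to\frac23$,
and any limit point of $z$ solves $z_i^3=q_i(z)$.

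\emph{Step 2: if $P:\R^d\to\R^d$ has degree at most two and $\pi$ clips each
coordinate to $[-1,1]$, then $z=\pi(P(z))$ has a solution.} Let $N\ge3$ be a
power of $3$. With new unknowns for the successive cubes of each $z_i$, step~1
solves $z_i^N+z_i=P_i(z)$. As $P$ has degree at most two, these solutions are
bounded independently of $N$, and so are the numbers $z_i^N=P_i(z)-z_i$. A limit
point $z$ as $N\to\infty$ therefore lies in the cube. At this point $P_i(z)-z_i$
is zero if $|z_i|<1$, nonnegative if $z_i=1$, and nonpositive if $z_i=-1$. This
says that $z=\pi(P(z))$.

\emph{Step 3: continuous maps.} Let $P$ be a polynomial map of any degree. In
order of increasing degree, introduce an unknown $w$ for each monomial of degree
$2,\dots,\deg P$. Give it the equation $w=\pi(w'w'')$, where $w'$ and $w''$ are
earlier unknowns whose monomials multiply to the given one. Then $P$ is affine
in the enlarged set of unknowns, and step~2 applies. Clipping does not change a
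product of numbers in $[-1,1]$, so each $w$ equals its monomial, and
$z=\pi(P(z))$.

Finally, let $F$ be a continuous self-map of the cube, and choose a polynomial
map $P$ uniformly within $\epsilon$ of $F$ there. For the point $z$ just found,
\[
\norm{z-F(z)}_\infty=\norm{\pi(P(z))-\pi(F(z))}_\infty\le\epsilon .
\]
A limit point as $\epsilon\to0$ is a fixed point of $F$.
\end{proof}

\end{document}
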